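# The Price of Continuity: Control Authority for Second-Order Systems in Bubble Covers and Application to Differential-Drive Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot moving through collision-free balls, or *bubbles*, needs enough acceleration to recover from every state that its safety filter admits. BubbleCBF comes with a sufficient bound that grows as the inverse square of the thinnest overlap. We determine how much acceleration is necessary. Consider a double integrator in $\mathbb R^n$, $n\ge2$, with speed limit $V$. It starts anywhere in the BubbleCBF safe set, under that method's parameter conditions, and must avoid the obstacles but may leave that set. For every finite cover, the least acceleration needed by a controller that is continuous in the initial state lies between $V^2/(2D)$ and $V^2/D$. Here $D$ is the distance from the obstacles to the convex hulls of centers of bubbles with a common point. Both constants are optimal. In the plane, the lower bound is exact up to an additive $3V^2/r_{\min}$, where $r_{\min}$ is the smallest radius. A choice among $n+1$ continuous controllers removes the dependence on $D$ for every cover. In contrast, we construct covers with $D/r_{\min}$ arbitrarily small on which a choice among $\lfloor n/2\rfloor$ controllers still needs $V^2/(2D)$.

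## I. Introduction

Each query of a signed distance function (SDF) certifies a ball of free space, and a collection of such balls gives a compact map for planning [2]. Amani et al. [1] use this map to build BubbleCBF, a continuous control barrier function (CBF) filter for second-order systems. At speed $V$, a single bubble of radius $r$ calls for acceleration $V^2/r$. For two such bubbles that overlap in a lens of radius $H$, the sufficient condition of [1] asks for more than $4V^2r/H^2$.

Some dependence on the overlap is unavoidable. A robot heading toward the rim of the lens can turn gently into either bubble. If its response varies continuously with its state, however, some intermediate state turns neither way and must brake. We measure this cost for arbitrary covers and ask how many discrete choices are needed to avoid it.

The following results hold for double integrators that start in the BubbleCBF safe set, under the parameter conditions of [1].

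- We identify a length $D$, the *nerve clearance*, that determines the acceleration needed by continuous controllers within a factor of two on every cover. Neither constant can be improved. For memoryless feedback, the optimum lies between $V^2/(2D)$ and $6V^2/D$.
- We prove that the number of continuous modes needed for a bound independent of the overlap grows linearly with the dimension. In $\mathbb R^n$, $n+1$ modes always suffice and $\lfloor n/2\rfloor$ do not.
- In the plane, one mode needs $V^2/(2D)+O(V^2/r_{\min})$ and two modes need at most $3V^2/r_{\min}$. A differential-drive robot attains these bounds with bounded turning rate and no minimum speed.

## II. Related Work

BubbleCBF combines high-order CBFs [3] with the controller for unions of safe sets developed by Alyaseen et al. [4], [5]. Ong et al. [6] unite safe sets, including those of backup controllers [7], under a compatibility assumption. These works give sufficient conditions for particular filters. To our knowledge, [1, Theorem IV.3] is the best published input bound for the safe set studied here. Our lower bounds apply however the controller is designed.

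That continuity obstructs a choice between two sides is known as Buridan's principle [8], and it motivates hybrid obstacle avoidance [9]. Kvalheim and Koditschek [10] and de Sa and Ames [11] derive Brockett-type necessary conditions for the invariance of a prescribed set. We prescribe only the initial states and the obstacles, and obtain matching numerical bounds.

Counting domains of continuity follows Farber's topological complexity [12], its analysis on projective spaces [13], and Baryshnikov's analogue for stabilization [14]. In our setting, the obstruction comes from the acceleration limit. We also borrow convex combinations of balls from Edelsbrunner [15] and the embedding of projective space by squaring polynomials from Hopf [16].

## III. Problem Formulation

Consider the system
$$\dot q=v,\qquad \dot v=u,\qquad x=(q,v)\in\mathbb R^n\times\mathbb R^n,\quad n\ge2,\tag{1}$$
with speed limit $V>0$. Norms are Euclidean, and $B(z,R)$ denotes a closed ball. We are given finitely many bubbles $\mathcal B_i=B(c_i,r_i)$, with union $\mathcal B$ and extreme radii $r_{\min}$ and $r_{\max}$. Define
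$$b_i(q)=r_i^2-\|q-c_i\|^2,\qquad \dot b_i(x)=2(c_i-q)^\top v.$$
The safe set of [1], with gain $\gamma$ and margins $\epsilon_i$, is
$$\mathcal S=\bigcup_i\mathcal S_i,\qquad \mathcal S_i=\{x\mid b_i\ge0,\ \|v\|\le V,\ \dot b_i+\gamma b_i\ge\epsilon_i\}.$$
The *nerve* $\mathcal N$ consists of the nonempty index sets whose bubbles have a common point.

**Assumption 1.** The parameters satisfy $0<\gamma\le V/r_{\max}$ and $\epsilon_i>0$. For each $I\in\mathcal N$, some point $y_I$ satisfies $\gamma b_i(y_I)\ge\epsilon_i$ for all $i\in I$.

The hypotheses of [1, Theorem IV.2] imply this assumption, and we impose it throughout. The *free space* is any closed set $\mathcal F$ with $\mathcal B\subseteq\mathcal F\subsetneq\mathbb R^n$. The safety requirement of [1] is the case $\mathcal F=\mathcal B$.

A *controller with bound $A$* assigns to each $x_0\in\mathcal S$ a trajectory $q(t;x_0)$ of (1) with $\|u\|\le A$. It is *safe* if every trajectory satisfies $q\in\mathcal F$ and $\|v\|\le V$ for all $t\ge0$. It has *$m$ modes* if $\mathcal S$ is a union of sets $\mathcal M_1,\dots,\mathcal M_m$ such that $q(t;x_0)$ is continuous on each $[0,\infty)\times\mathcal M_j$. No regularity of these sets is required.

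Locally Lipschitz feedback has one mode, even if it is time-varying or has a continuously initialized internal state. Selecting one of $m$ such backup controllers at time zero gives $m$ modes. Repeated switching may produce more.

**Problem 1** (Least control authority). Determine the infimum $A_m$ of the bounds of safe controllers with $m$ modes.

For dynamics $\dot v=f+Gu$, our lower bounds constrain $\|f+Gu\|$. If $\|f\|\le k_f$ and $G$ has a right inverse of norm at most $k_G$, an acceleration bound $A$ is realized by inputs of norm at most $k_G(A+k_f)$.

## IV. Control Authority over a Bubble Cover

Define the *nerve clearance* $D$ by
$$K_I=\operatorname{conv}\{c_i\mid i\in I\},\qquad \Sigma=\bigcup_{I\in\mathcal N}K_I,\qquad D=\operatorname{dist}(\Sigma,\mathbb R^n\setminus\mathcal F).$$

### A. Control Design

Our first controller averages several bubbles into one. For a probability vector $\lambda$, let $z_\lambda=\sum\lambda_ic_i$ and $b_\lambda=\sum\lambda_ib_i$. Expanding the squares gives
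$$b_\lambda(q)=b_\lambda(z_\lambda)-\|q-z_\lambda\|^2.\tag{2}$$
If $\lambda$ is supported in some $I\in\mathcal N$, then
$$b_\lambda(z_\lambda)\ge b_\lambda(y_I)\ge\textstyle\sum_i\lambda_i\epsilon_i/\gamma>0,\tag{3}$$
and we set $r_\lambda=\sqrt{b_\lambda(z_\lambda)}\le r_{\max}$. The *virtual bubble* $B(z_\lambda,r_\lambda)=\{b_\lambda\ge0\}$ lies in $\mathcal B$. In particular, $\Sigma\subset\mathcal B$ and $D^2\ge\min_i\epsilon_i/\gamma>0$.

Let $\mathcal G_i=\{x\mid b_i>0,\ \dot b_i+\gamma b_i>0\}$.

**Lemma IV.1** (Virtual bubbles). Suppose $x\in\mathcal G_i$ whenever $\lambda_i>0$. Let $z=z_\lambda$ and $R=\max\{r_\lambda,D\}$. Then $B(z,R)\subseteq\mathcal F$, $\|q-z\|<R$, and
$$2(q-z)^\top v\le\min\{\gamma,V/R\}\,\bigl(R^2-\|q-z\|^2\bigr).$$

*Proof.* The support of $\lambda$ belongs to $\mathcal N$, so both $B(z,r_\lambda)$ and $B(z,D)$ lie in $\mathcal F$. Put $\rho=\|q-z\|$. Averaging the inequalities that define $\mathcal G_i$ gives $\rho<r_\lambda$ and $2(q-z)^\top v\le\gamma(r_\lambda^2-\rho^2)$. The right side is at most $\gamma(R^2-\rho^2)$. It is also at most $V(r_\lambda-\rho^2/r_\lambda)\le V(R-\rho^2/R)$. ∎

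**Lemma IV.2** (Coasting). There is $\tau>0$ such that, for every $i$ and every initial state in $\mathcal S_i$, the input $u=0$ keeps $q\in\mathcal B_i$ on $[0,\tau]$ and gives $x(\tau)\in\mathcal G_i$.

*Proof.* For $0<t<\min\{1/\gamma,\epsilon_i/V^2\}$,
$$b_i(q+tv)\ge(1-\gamma t)b_i(q)+t(\epsilon_i-V^2t)>0.$$
By compactness of $\mathcal S_i$, the function $\dot b_i+\gamma b_i$ also stays positive for a uniform time. ∎

**Lemma IV.3** (One ball). Suppose that initially $\|q-z\|\le R$, $\|v\|\le V$, and $2(q-z)^\top v\le(V/R)(R^2-\|q-z\|^2)$. There is a feedback, locally Lipschitz in $(x,z,R)$, that maintains $q\in B(z,R)$ and $\|v\|\le V$ with $\|u\|\le V^2/R$.

*Proof.* See Appendix A. ∎

Our second controller is memoryless. Given a length $\ell>0$ and a smooth field $e(q)$ with $\|e\|\le1$, it brakes while steering along $e$:
$$u_{\mathrm b}(x)=-\frac{2V}{\ell}\,v+\frac{\|v\|^2}{\ell}\,e(q).\tag{4}$$

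**Lemma IV.4** (Brake and steer). Under (4), a trajectory from $\mathcal S_i$ satisfies $\|v\|\le V$ and $\|u\|\le3V^2/\ell$, and its path has length at most $\ell$. If $e(q)^\top(c_i-q)\ge\ell$ on $[0,T]$, then $q\in\mathcal B_i$ on $[0,T]$.

*Proof.* We have $\frac{d}{dt}\|v\|^2\le-\frac2\ell(2V-\|v\|)\|v\|^2$. Hence $\|v(t)\|\le V\exp(-Vt/\ell)$, which gives the first three claims.

The hypothesis of the last claim implies $\ell\le r_i$, so $\gamma\le2V/\ell$. Thus $h=\dot b_i+(2V/\ell)b_i$ is initially nonnegative. On $[0,T]$,
$$\dot h=2\|v\|^2\bigl(e(q)^\top(c_i-q)/\ell-1\bigr)\ge0.$$
Therefore $h\ge0$, and $b_i\exp(2Vt/\ell)$ is nondecreasing. ∎

### B. Necessary and Sufficient Authority

The nerve clearance determines the requirement for one mode, regardless of the dimension and the number of bubbles.

**Theorem IV.5** (One mode). Under Assumption 1, every cover and free space satisfy
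$$\frac{V^2}{2D}\le A_1\le\frac{V^2}{D}.$$

*Proof.* For the upper bound, coast for the time $\tau$ of Lemma IV.2. At the resulting state, choose
$$\lambda_i\ \propto\ \max\bigl\{0,\min\{b_i,\dot b_i+\gamma b_i\}\bigr\}.$$
These weights are well defined and continuous in $x_0$. Hold them fixed, and apply Lemma IV.3 to the ball of Lemma IV.1. This controller is safe, has one mode, and uses acceleration at most $V^2/R\le V^2/D$.

For the lower bound, consider a one-mode controller with bound $0<A<V^2/(2D)$. Let $L=V^2/(2A)>D$. Choose $I\in\mathcal N$ and $o\notin\mathcal F$ with $\operatorname{dist}(o,K_I)<L$. We show that some trajectory reaches $o$.

For $w\notin K_I$, let $z$ be its nearest point in $K_I$ and let $\nu=(w-z)/\|w-z\|$. Write $z=z_\lambda$ with $\lambda$ supported in $I$. The numbers $\nu^\top(c_i-z)$, $i\in I$, are nonpositive and have weighted mean zero, so they vanish on the support of $\lambda$. By (3), some $i$ in that support has $\gamma b_i(z)\ge\epsilon_i$. Hence $(z,V\nu)\in\mathcal S_i$, and we may define
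$$\Psi(w)=q\bigl(\|w-z\|/V;\,(z,V\nu)\bigr).$$
Set $\Psi(w)=w$ on $K_I$. Motion without acceleration would end at $w$, so
$$\|\Psi(w)-w\|\le\frac{A}{2V^2}\operatorname{dist}(w,K_I)^2=\frac{\operatorname{dist}(w,K_I)^2}{4L}.$$
The map $\Psi$ is continuous off $K_I$ because the controller has one mode, and at points of $K_I$ by this estimate.

On $B(o,L)$ we have $\operatorname{dist}(w,K_I)\le2L$. Thus $w\mapsto o+w-\Psi(w)$ maps $B(o,L)$ into itself. Brouwer's fixed point theorem gives $w$ with $\Psi(w)=o$, and $w\notin K_I$ because $K_I\subset\mathcal F$. A trajectory from $\mathcal S$ therefore reaches $o$ by time $V/A$. ∎

To compare with [1], let $\mu^2=\min_{i\in I\in\mathcal N}b_i(y_I)$, which is $\min_i(r_i^2-\delta_i^2)$ in the notation used there. For (1), the threshold in [1, Theorem IV.3] is at least
$$4V^3/(\gamma\mu^2)\ge4V^2r_{\max}/\mu^2.\tag{5}$$
By (3), $D\ge\mu$. Our upper bound is therefore smaller by a factor of at least $4r_{\max}/\mu$. The guarantees differ: [1] keeps the state in $\mathcal S$, whereas we enforce only the position and speed constraints.

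The clearance also accounts for an SDF margin. If $\mathcal F$ contains every $B(c_i,r_i+\eta)$, then evaluating (2) at a point outside $\mathcal F$ gives $D^2\ge\mu^2+\eta(2r_{\min}+\eta)$. A margin $\eta>0$ thus gives $A_1\le V^2/\sqrt{2r_{\min}\eta}$, however thin the overlaps are.

The same order $V^2/D$ governs memoryless safety filters. Discontinuous feedback does not help if, as in [4], all Filippov solutions must be safe.

**Theorem IV.6** (Memoryless feedback). Let Assumption 1 hold.

1. For every measurable feedback on $\mathbb R^{2n}$ bounded by $A<V^2/(2D)$, some Filippov solution from $\mathcal S$ leaves $\mathcal F$.
2. Let $A>6V^2/D$, let $u_{\rm nom}$ be a continuous feedback bounded by $A$, and let $\mathcal K\subset\operatorname{int}\mathcal S$ be compact. There is a continuous feedback equal to $u_{\rm nom}$ on $\mathcal K$ such that every solution from $\mathcal S$ satisfies $q\in\mathcal F$, $\|v\|\le V$, and $\|u\|\le A$.

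*Proof.* See Appendix B. ∎

We next allow several modes. A thin overlap offers just two sides to choose from, so one might expect two modes to suffice. The required number in fact grows with the dimension.

**Theorem IV.7** (Number of modes).

1. Under Assumption 1, every cover satisfies $A_{n+1}\le(6n+3)V^2/r_{\min}$. The $n+1$ feedback laws depend only on $n$, $V$, and $r_{\min}$.
2. For every $n\ge2$ and $0<H\le1/3$, there are finitely many bubbles of a common radius $r\in(1,\sqrt{1+H^2})$ and a free space with $D=H$ that have the following property. For every $0<\gamma\le V/r$ and all sufficiently small margins $\epsilon_i>0$, Assumption 1 holds and
$$A_{\lfloor n/2\rfloor}\ge\frac{V^2}{2H}.$$
This inequality remains true when the free space is reduced to $\mathcal B$.

*Proof.* For part 1, let $\ell=r_{\min}/(2n+1)$. Use (4) with the constant fields $e_0,\dots,e_n$ given by the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/n$, so $\max_je_j^\top w\ge\|w\|/n$ for all $w$.

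Let $x_0\in\mathcal S_i$. If $\|c_i-q_0\|\le2n\ell$, every path of length at most $\ell$ stays in $\mathcal B_i$. Otherwise, some $j$ has $e_j^\top(c_i-q_0)>2\ell$. Then $e_j^\top(c_i-q)>\ell$ along the whole path, and Lemma IV.4 applies.

For part 2, we place bubbles on both sides of a thin wall whose edge contains a real projective space. Going around a noncontractible loop exchanges the two sides. Each mode must choose a side continuously, and the Borsuk–Ulam theorem bounds the number of modes from below. Appendix C gives the construction and the full proof. ∎

On these covers, $\lfloor n/2\rfloor$ backup controllers improve on the best single one by at most a factor of two. With $n+1$ controllers, the improvement is unbounded as $H\to0$.

## V. Application to Differential-Drive Robots

Let $n=2$. A differential-drive robot moving forward at speed $s=\|v\|$ has inputs $\dot s$ and turning rate $\omega$. Its acceleration has norm $\sqrt{\dot s^2+s^2\omega^2}$.

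Fix $\ell=r_{\min}/2$. For $0<d\le\ell$ and $|\kappa|\le1/\ell$, consider the maneuver
$$s(t)=s(0)\max\{0,\,1-Vt/(2d)\},\qquad\omega=\kappa s.\tag{6}$$
It follows an arc of curvature $\kappa$ and length $d\,s(0)/V$. It depends continuously on $\kappa$ and the initial state, including at rest. Its inputs satisfy $|\dot s|\le V^2/(2d)$ and $|\omega|\le2V/r_{\min}$.

**Theorem V.1** (Planar covers). For $n=2$, under Assumption 1,
$$\frac{V^2}{2D}\le A_1\le\frac{V^2}{2D}+\frac{3V^2}{r_{\min}},\qquad A_2\le\frac{3V^2}{r_{\min}}.$$
The upper bounds use only coasting and the maneuvers (6).

*Proof.* See Appendix D. ∎

The two modes are to brake while turning left and to brake while turning right. The maneuvers need no minimum speed, unlike the feasibility result [1, Corollary V.2].

## VI. A Two-Bubble Example

Take two bubbles of radius $r$ centered at $(\pm c,0,\dots,0)$, where $c=\sqrt{r^2-H^2}$ and $0<H<r$. Let $\mathcal F=\mathcal B$, $0<\gamma\le V/r$, and $0<\epsilon_1=\epsilon_2=\epsilon\le\gamma H^2$. Assumption 1 holds with $y_I=0$, and (3) gives $D\ge H$. The points $(0,t,0,\dots,0)$ with $t>H$ lie outside $\mathcal B$, so $D=H$.

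**Proposition VI.1** (Both constants are optimal). For this cover, $A_1D/V^2\to1/2$ as $H/r\to0$ if $n=2$. If $n\ge3$, then $A_1D/V^2\to1$ as $\epsilon\to0$ with the other parameters fixed.

*Proof.* The first claim follows from Theorem V.1. For the second, fix $A<V^2/H$. Choose $T>0$ so small that
$$AT^2/2<c,\qquad\sqrt{H^2+V^2T^2}-AT^2/2>H.$$
Let $\rho^2=H^2-\epsilon/\gamma$. For small $\epsilon$, we still have $\sqrt{\rho^2+V^2T^2}-AT^2/2>H$.

The states with $q=(s,\rho,0,\dots)$, $v=(0,0,V,0,\dots)$, and $|s|\le c$ belong to $\mathcal S$. Under a one-mode controller with bound $A$, the first coordinate of $q(T)$ is negative for $s=-c$ and positive for $s=c$. It therefore vanishes for some $s$. That point is farther than $H$ from the axis, so it lies outside $\mathcal B$. Thus $A_1\ge A$, and Theorem IV.5 supplies the matching upper bound. ∎

Table I evaluates the bounds for this cover in the plane. Every choice of the points $y_I$ has $\mu\le H$.

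**Table I.** Acceleration in m/s² for $n=2$, $r=1$ m, and $V=1$ m/s.

| $H$ (m) | Threshold of [1], by (5) | Best memoryless feedback | $A_1$ | $A_2$ |
|---|---|---|---|---|
| 0.1 | at least 400 | 5 to 60 | 5 to 8 | at most 3 |
| 0.01 | at least 40,000 | 50 to 600 | 50 to 53 | at most 3 |

## VII. Conclusions

For a double integrator starting in the BubbleCBF safe set, the nerve clearance determines within a factor of two the acceleration that continuous control requires. Removing the dependence on this clearance for all covers takes a number of modes linear in the dimension, and exactly two in the plane. Two questions remain open. The best universal constant for memoryless feedback lies between 1 and 6. For $n\ge3$, the exact number of modes lies between $\lfloor n/2\rfloor+1$ and $n+1$.

## VIII. Appendix

### A. Proof of Lemma IV.3

Translate and rescale so that $z=0$ and $R=V=1$. The unit of acceleration is then $V^2/R$. Let
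$$g=\frac{q}{\max\{\|q\|,1/3\}},\qquad u=-g+\min\{0,g^\top v\}\,v.$$
When $\|v\|=1$, we have $v^\top u\le0$, so $\|v\|\le1$ is preserved. Moreover,
$$\|u\|^2=\|g\|^2-\min\{0,g^\top v\}^2\,(2-\|v\|^2)\le1.$$

Suppose $\rho=\|q\|$ exceeds 1. Then $\rho(t_1)>1$ and $\dot\rho(t_1)>0$ at some time $t_1$. Let $t_0\ge0$ be the least time such that $\rho>1/3$ and $\dot\rho>0$ on $(t_0,t_1]$. On $[t_0,t_1]$, the input is $u=-q/\rho$. Denoting values at $t_0$ by a subscript zero, we claim that
$$\rho_0\le1,\qquad0\le2\rho_0\dot\rho_0\le1-\rho_0^2.\tag{7}$$
If $t_0=0$, this follows from the hypothesis. If $\rho_0=1/3$, it follows from $\dot\rho_0\le1$. Otherwise, $\dot\rho_0=0$ and $0\le\ddot\rho_0=\|v_0\|^2/\rho_0-1$, which again gives (7).

The input is a central force, so $E=\|v\|^2+2\rho$ and $J=\rho^2(\|v\|^2-\dot\rho^2)$ are constant on $[t_0,t_1]$. We have $J\le1$ and $\dot\rho^2=E-2\rho-J/\rho^2$. The last expression decreases for $\rho\ge1$. By (7),
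$$\begin{aligned}\dot\rho(t_1)^2\le E-2-J&=\|v_0\|^2(1-\rho_0^2)-2(1-\rho_0)+\rho_0^2\dot\rho_0^2\\&\le-(1-\rho_0)^2+\tfrac14(1-\rho_0^2)^2\le0.\end{aligned}$$
This contradicts $\dot\rho(t_1)>0$. ∎

### B. Proof of Theorem IV.6

*Part 1.* We may assume $A>0$. Mollify the feedback $k$ at radius $1/j$ to obtain smooth feedbacks $k_j$ bounded by $A$. By the proof of Theorem IV.5, each has a solution $x_j$ from $\mathcal S$ that reaches the same point $o\notin\mathcal F$ by time $V/A$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,V/A]$. Its limit $x$ is Lipschitz, starts in $\mathcal S$, satisfies $\dot q=v$, and reaches $o$.

Fix a time $t$ at which $v$ is differentiable, a number $\delta>0$, and a null set $N\subset\mathbb R^{2n}$. For large $j$ and $t'$ near $t$,
$$k_j(x_j(t'))\in\overline{\operatorname{conv}}\,k\bigl(B(x(t),\delta)\setminus N\bigr).$$
Averaging in time and passing to the limit shows that this set contains the difference quotients of $v$ near $t$, and hence $\dot v(t)$. Since $\delta$ and $N$ are arbitrary, $x$ is a Filippov solution.

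*Part 2.* Let $\ell=3V^2/A<D/2$ and $Q=\{q\in\mathcal B\mid\operatorname{dist}(q,\Sigma)\ge D/2\}$. Write $I(q)=\{i\mid q\in\mathcal B_i\}$. For $q\in Q$, let $e_q$ be the unit vector pointing to the nearest point of $K_{I(q)}$. Then $e_q^\top(c_i-q)\ge D/2$ for all $i\in I(q)$.

For $q'$ near $q$, we have $I(q')\subseteq I(q)$, and hence $e_q^\top(c_i-q')>\ell$ for all $i\in I(q')$. A partition of unity on the compact set $Q$ gives a smooth field on $\mathbb R^n$ with $\|e\|\le1$ and
$$e(q)^\top(c_i-q)>\ell\quad\text{for all }i\text{ and all }q\in Q\cap\mathcal B_i.\tag{8}$$

Apply (4) with this field from a state in $\mathcal S_i$. By Lemma IV.4, the position stays in $\mathcal B_i$ up to the first time $T$, if any, at which $e(q)^\top(c_i-q)\le\ell$. By (8), $q(T)$ is within $D/2$ of $\Sigma$. The remaining path has length at most $\ell<D/2$, so it stays in $\mathcal F$. Thus $u_{\rm b}$ is safe from all of $\mathcal S$.

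Choose a continuous function $\chi$ with values in $[0,1]$ that equals 1 on $\mathcal K$ and 0 outside $\mathcal S$. Set $u=\chi u_{\rm nom}+(1-\chi)u_{\rm b}$. A solution that is outside $\mathcal S$ has followed $u_{\rm b}$ since its last visit to $\mathcal S$. All three constraints therefore hold at all times. ∎

### C. Proof of Theorem IV.7, Part 2

Let $k=\lfloor n/2\rfloor-1$.

*Step 1: a projective space with a twisting normal.* We construct a unit vector $e\in\mathbb R^n$ and smooth maps $p,\nu:S^k\to e^\perp$, with $p$ even, $\nu$ odd, and $\|\nu\|=1$. For all $\xi,\zeta\in S^k$, with $\Delta=p(\zeta)-p(\xi)$, they will satisfy
$$|\nu(\xi)^\top\Delta|\le\tfrac16\|\Delta\|^2,\qquad\min_\pm\|\nu(\zeta)\pm\nu(\xi)\|\le\tfrac16\|\Delta\|.\tag{9}$$

Identify $\mathbb R^n$ with the polynomials of degree less than $n$, under the inner product of $L^2[0,1]$. Let $e$ be the constant 1. Let $S^k$ be the unit sphere of the space $\mathcal P_k$ of polynomials of degree at most $k$. Choose a polynomial $\Lambda$ of degree $k+1$ orthogonal to $\mathcal P_k$. All products below have degree at most $2k+1<n$.

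The space $T_\xi=\{\xi\phi\mid\phi\in\mathcal P_k,\ \phi\perp\xi\}$ has dimension $k$ and lies in $e^\perp$. The polynomial $\xi\Lambda$ lies in $e^\perp$ but not in $T_\xi$. Define $\nu(\xi)$ as its normalized component orthogonal to $T_\xi$. Set $p(\xi)=M(\xi^2-1)$, with $M>0$ to be chosen.

Replacing $\zeta$ by $-\zeta$ does not affect (9), so assume $\zeta^\top\xi\ge0$. There are constants $C_1,C_2>0$, independent of $\xi$, $\zeta$, and $M$, such that
$$\|\zeta^2-\xi^2\|\ge C_1\|\zeta-\xi\|,\qquad\|\nu(\zeta)-\nu(\xi)\|\le C_2\|\zeta-\xi\|,$$
$$|\nu(\xi)^\top(\zeta^2-\xi^2)|\le C_2\|\zeta-\xi\|^2.$$
For the first inequality, factor $\zeta^2-\xi^2$ and note that $\|\zeta+\xi\|\ge\sqrt2$. Products of unit polynomials in $\mathcal P_k$ have norm bounded away from zero by compactness. The second inequality follows from smoothness. The third is Taylor's theorem, since the derivative of squaring on $S^k$ at $\xi$ has image $T_\xi\perp\nu(\xi)$. Any $M\ge6C_2\max\{C_1^{-1},C_1^{-2}\}$ now gives (9).

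*Step 2: the cover.* Let $c(\xi)=p(\xi)+\nu(\xi)$, and fix $\delta>0$ with $1+\delta<\sqrt{1+H^2}$. Choose a finite set $Z=-Z\subseteq S^k$ such that every $c(\xi)$ is within $\delta$ of $c(Z)$. The bubbles have centers $c(Z)$ and a common radius $r\in(1+\delta,\sqrt{1+H^2})$.

Choose $r$ different from the radius of the smallest enclosing ball of every subset of centers. Every nonempty intersection of bubbles then has an interior point, so Assumption 1 holds for small margins. Set
$$\mathcal F=\mathcal B\cup\{q\mid|e^\top q|\le H\}.$$

Since $\Sigma\subset e^\perp$, we have $D\ge H$. For $\xi\in Z$, the point $p(\xi)$ is the midpoint of $c(\xi)$ and $c(-\xi)$ and lies in both bubbles, so $p(\xi)\in\Sigma$. By (9), it is at distance at least 1 from every center. Hence $p(\xi)+te\notin\mathcal F$ for $t>H$, and $D=H$.

*Step 3: each trajectory chooses a side.* Consider the states
$$x(\xi,s)=\bigl(p(\xi)+s\nu(\xi),\,Ve\bigr),\qquad|s|\le2H.$$
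Their positions are within $1+\delta$ of a center, and every $\dot b_i$ vanishes. They therefore belong to $\mathcal S$ for small margins. Note that $x(-\xi,-s)=x(\xi,s)$.

Suppose a safe controller has $m$ modes and bound $A<V^2/(2H)$. At time $T=2H/V$, its deviation from unaccelerated motion is at most $AT^2/2<H$. Thus $e^\top q(T)>H$, so $q(T)$ lies in a bubble. Its projection $w$ onto $e^\perp$ satisfies
$$\|w-p(\xi)-s\nu(\xi)\|<H,\qquad\|w-c(\zeta)\|<1\ \text{ for some }\zeta\in S^k.$$
For any such $\zeta$, we have $\|p(\zeta)-p(\xi)\|\le2+3H\le3$. By (9), there is a unique sign $\sigma$ with $\|\nu(\zeta)-\sigma\nu(\xi)\|\le1/2$.

This sign does not depend on $\zeta$. If $\zeta$ and $\zeta'$ gave opposite signs, then $\|\nu(\zeta)+\nu(\zeta')\|\le1$. The minimum in (9) for this pair would be attained with the plus sign. Writing $\Delta=p(\zeta)-p(\zeta')$, we would obtain
$$\begin{aligned}\|c(\zeta)-c(\zeta')\|^2&=\|\Delta\|^2+2\Delta^\top(\nu(\zeta)-\nu(\zeta'))+4-\|\nu(\zeta)+\nu(\zeta')\|^2\\&\ge4+\left(1-\tfrac23-\tfrac1{36}\right)\|\Delta\|^2\ge4.\end{aligned}$$
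This is impossible, because both points are at distance less than 1 from $w$.

The resulting function $\sigma(\xi,s)$ has three properties.

- It is odd: $\sigma(-\xi,-s)=-\sigma(\xi,s)$.
- It equals $+1$ for $s\ge H$, where $\zeta=\xi$ is admissible. It therefore equals $-1$ for $s\le-H$.
- It is locally constant on each set $\{(\xi,s)\mid x(\xi,s)\in\mathcal M_j\}$. Indeed, $w$ is continuous there, so the same $\zeta$ remains admissible nearby.

*Step 4: counting modes.* Identify $(\xi,s)$ with $(\sqrt{1-s^2}\,\xi,s)\in S^{k+1}$, and define
$$E_j=\{s>2H\}\cup\{|s|\le2H,\ x(\xi,s)\in\mathcal M_j,\ \sigma(\xi,s)=1\}.$$
The sets $E_j$ and $-E_j$ together cover $S^{k+1}$. A point of $E_j$ in the closure of $-E_j$ would have $|s|\le H$ by the second property, and would then contradict the third. Hence the odd continuous function
$$f_j=\operatorname{dist}(\cdot,-E_j)-\operatorname{dist}(\cdot,E_j)$$
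is positive on $E_j$ and negative on $-E_j$. The map $(f_1,\dots,f_m)$ has no zero.

The Borsuk–Ulam theorem [17] states that every odd continuous map $S^{k+1}\to\mathbb R^m$ with $m\le k+1$ has a zero. Therefore $m>k+1=\lfloor n/2\rfloor$. Finally, a controller that is safe for $\mathcal B$ is also safe for $\mathcal F$, which gives the last assertion. ∎

### D. Proof of Theorem V.1

The lower bound is Theorem IV.5. The maneuver (6) has acceleration at most $V^2/(2d)+2V^2/r_{\min}$ and turns through an angle of at most $\|v\|/V\le1$.

*Two modes.* Suppose the initial state satisfies $b_i\ge0$, $\dot b_i+\gamma b_i\ge0$, and $0<\|v\|\le V$. Let $w=c_i-q$ have component $w_1$ along $v$ and component $w_2\ge0$ to its left. We show that the arc with $\kappa=1/\ell$ stays in $\mathcal B_i$ for every $d\le\ell$.

If $\|w\|\le\ell$, the arc stays within $2\ell\le r_i$ of $c_i$. Otherwise, $w_2-\ell\ge-|w_1|$. After turning through an angle $\theta\le1$, the barrier has value
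$$b_i(q)+2\ell w_1\sin\theta+2\ell(w_2-\ell)(1-\cos\theta)\ge b_i(q)-4\ell\theta\max\{0,-w_1\},$$
where we used $1-\cos\theta\le\sin\theta\le\theta$. The right side is nonnegative, because $\gamma b_i(q)\ge2\|v\|\max\{0,-w_1\}$ and $\|v\|/\gamma\ge\theta r_{\max}\ge2\ell\theta$.

By symmetry, $\kappa=-1/\ell$ is safe when $w_2\le0$. A robot at rest stays at rest. Taking $d=\ell$ gives $A_2\le3V^2/r_{\min}$.

*One mode.* Choose $d$ by $1/d=1/D+1/\ell$, which gives the stated acceleration bound. First coast as in Lemma IV.2, carrying $\mathcal S_i$ to a compact set $\mathcal S_i'\subset\mathcal G_i$. Define the compact sets
$$\mathcal L_\pm=\bigcup_i\{x\in\mathcal S_i'\mid\pm\det(v,c_i-q)\ge0\}.$$
We have shown that $\kappa=\pm1/\ell$ is safe on $\mathcal L_\pm$. Let $\mathcal W$ be the set of states whose arcs lie in $\operatorname{int}\mathcal F$ for all $|\kappa|\le1/\ell$. This set is open by compactness. We claim that $\mathcal L_+\cap\mathcal L_-\subset\mathcal W$.

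Take $x$ in the intersection. If $v=0$, the claim is immediate. Otherwise, $x\in\mathcal G_i\cap\mathcal G_j$ for indices whose segment $[c_i,c_j]$ meets the line of travel, at a point $z=q+tv/\|v\|$. Lemma IV.1 gives a ball $B(z,R)\subseteq\mathcal F$ with
$$R\ge D>d,\qquad|t|<R,\qquad-2t\|v\|\le\gamma(R^2-t^2).$$

Case (a): $t\ge0$. A chord from $q$ to a point of the arc has length $h\le d$ and makes an angle of at most $1/2$ with $v$. The squared distance from that point to $z$ is at most $t^2-th+h^2\le\max\{t,h\}^2<R^2$.

Case (b): $t<0$. It suffices to show that the arc length $d\|v\|/V$ is less than $g=R-|t|$. This is clear if $g>d$. Otherwise, $|t|\ge D-d$, and
$$\|v\|\le\gamma g\Bigl(1+\frac{g}{2|t|}\Bigr)<\gamma g\,\frac{D}{D-d}=\frac{\gamma\ell g}{d}\le\frac{Vg}{d}.$$

This proves the claim. The compact sets $\mathcal L_+\setminus\mathcal W$ and $\mathcal L_-\setminus\mathcal W$ are therefore disjoint. By Urysohn's lemma, there is a continuous function $\kappa(x)\in[-1/\ell,1/\ell]$ that equals $\pm1/\ell$ on $\mathcal L_\pm\setminus\mathcal W$. Coasting and then executing (6) with this curvature is a safe one-mode controller. ∎
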